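\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hel}{\mathrm{hel}}
\newcommand{\Ml}{\mathcal{M}_{\mathrm{level}}}
\newcommand{\Mf}{\mathcal{M}_{\mathrm{forecast}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\tilde}{\widetilde}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Repeated Update Selection with Sealed Ballots\\ and a Single Rational Expert}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decentralised system must repeatedly choose one of $k$ updates on the advice of $n$ participants, and it only learns the quality of the updates it implements. The participants have hidden outside interests, and they can collude, bribe and retaliate. We give a randomised mechanism, with secret ballots and secret reputation weights, that pays at most $B$ per round and needs only one participant to be rational. Suppose that some risk-neutral expert can name a good update with probability at least $\mu$ in every round, that she plays a best response, and that her outside payoff is nonnegative with expectation $\Gamma$. Then $H$ rounds produce at least $\mu H-\Gamma/B-o(H)$ good updates in expectation, provided that $k\log(nH)=o(H^{1/4})$. All other participants may behave arbitrarily and may know more than she does. A second mechanism competes with the best proposal of each round in a changing environment, if the expert knows the true success probabilities. We deduce Price of Anarchy bounds for arbitrarily patient experts with respect to these benchmarks. We also show that a loss of order $\Gamma/B$ is unavoidable, and that no mechanism with public ballots has a comparable guarantee when participants greatly outnumber rounds.
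\end{abstract}

\section{Introduction}

A blockchain has no owner who can decide how its software should change. The decision is left to its users, few of whom can tell a sound update from a faulty one. Those who can often have something to gain from one proposal over another. Moreover, the system does not know who they are, and an attacker can register many identities that claim the same expertise.

Amanatidis, Birmpas, Lazos and Marmolejo-Coss\'io~\cite{ABLM} modelled this problem as a weighted approval vote. One proposal is implemented, its quality is observed, and the experts receive rewards and new reputation weights. For a single vote among semi-strategic experts with limited outside rewards, they proved a Price of Anarchy of $2$. For the repeated game they obtained a Price of Stability of at most $2$ when the discount factor is small enough. They also pointed out why their Price of Anarchy bound does not carry over: repetition creates many new equilibria, and these can be poor.

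Governance is a long-lived interaction, so this is the case that matters. Consider a cartel that keeps selecting mediocre updates, and an expert who could do better. The cartel pays her a modest amount to stay quiet. It also announces that, if she ever speaks up, a million of its identities will give equally good advice and share her reward. Speaking up then earns her almost nothing. Paying everyone enough to ignore the bribe takes a budget that grows with the number of identities. Trying the identities one at a time takes a horizon that grows with it.

We show that both costs can be avoided. The idea is to let an expert build a reputation without being noticed, until she holds a paid position that nobody can take from her while she performs well. Only one expert is paid in any round. Nevertheless, \emph{each} competent expert can secure $B$ for every additional good update that she brings about, up to lower-order terms.

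\subsection{Our Contributions}

We count the updates that actually turn out to be good, and compare this number with what a single expert could achieve. This benchmark differs from the weighted approval score of~\cite{ABLM}, which is uninformative when an attacker holds most identities. The horizon $H$ is either the number of rounds or about $1/(1-\gamma)$ for a discount factor $\gamma$. The $o(H)$ terms below assume $k\log(nH)=o(H^{1/4})$, so $n$ may be exponential in a power of $H$.

\begin{itemize}
\item Section~\ref{sec:chair} introduces \emph{chair mechanisms}, which use sealed ballots and secret weights. We prove that they let a deviating expert collect the value of her deviation, however the others react to what they can observe.

\item Section~\ref{sec:repeated} contains the main results. If one expert with success rate $\mu$ and expected outside payoff $\Gamma$ plays a best response, then there are at least $\mu H-\Gamma/B-o(H)$ good updates in expectation (Theorem~\ref{thm:level}). Nobody needs to know the true success probabilities, and the other participants may know all outcomes in advance. If she does know the true probabilities, a second mechanism allows them to change arbitrarily between rounds (Theorem~\ref{thm:forecast}).

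\item For outside rewards as in~\cite{ABLM} of size at most $\delta B$, this gives a Price of Anarchy of $1+\delta$ up to an additive $o(H)$. If $m$ such experts play best responses, preventing $R$ good updates costs a briber at least $mB(R-o(H))$, although the system spends at most $BH$ (Section~\ref{sec:poa}).

\item Section~\ref{sec:lower} gives two lower bounds. With outside rewards of size $G$, every mechanism loses $\Omega(H\min\{1,G/B\})$ good updates on some instance with three proposals. With public ballots from finite sets and $n\ge 4HB/G$, a bribe of $GH$ forces a loss of $H/12$. Sealing the ballots therefore reduces the required horizon from at least linear to polylogarithmic in $n$.
\end{itemize}

\subsection{Related Work}

Eliciting advice when only the chosen action is evaluated is studied in~\cite{OS,CKRS,OC}. Paying an adviser a share of the outcome, as we do, is central to the work of Oesterheld and Conitzer~\cite{OC}. Outside interests are considered by Boutilier~\cite{Bou}, by Wuthrich, York and Parkes~\cite{WYP}, and by Monroe and Waggoner~\cite{MW}, who obtain a Price of Anarchy tending to $1$ for two alternatives. These papers concern a single decision.

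In online learning with strategic experts~\cite{RS,FPPV,FGTW,KMM}, the experts want weight or want to be selected, and have no other stake in the decision. The closest model to ours is that of Collina, Gupta and Roth~\cite{CGR}, where a principal repeatedly hires one of several non-myopic agents under limited liability. Their regret bounds hold in \emph{non-responsive} equilibria, a restriction that excludes threats. Their agents also have effort costs, so neither result contains the other. Braverman et al.~\cite{BMSW} show that strategic arms can collude against standard bandit algorithms, and give a mechanism based on the second-best arm. Kleine Buening et al.~\cite{KSDX} use elimination to bound regret in every equilibrium of a bandit game, with polynomial dependence on the number of agents.

Mouallem et al.~\cite{MBEJ} design alerting protocols that cost about the whole reward pool \emph{per participant} to corrupt. They assume that an alert can be verified. Corollary~\ref{cor:bribe} is an analogue in which rejected advice cannot be verified directly and the attacker has its own identities. Anti-folk theorems for large games, such as that of Pai, Roth and Ullman~\cite{PRU}, also rely on deviations being hard to see. They fix the discount factor and let the population grow, whereas our bounds improve with patience. Protecting informants by adding noise is studied by Chassang and Padr\'o i Miquel~\cite{CP}.

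We borrow several tools: exponential weights~\cite{Vovk}, importance-weighted estimates~\cite{ACFS}, and inverse gap weighting~\cite{AL,FR}. Giving control to whoever makes the highest unrefuted promise is an idea of Oesterheld, Demski and Conitzer~\cite{ODC}.

\section{Preliminaries}\label{sec:prelim}

There are $n$ experts. In each round $t=1,2,\dots$ there are $k\ge2$ new proposals, with qualities $q^t_j\in\{0,1\}$. The experts cast ballots, the mechanism implements a proposal $j_t$, and only $q^t_{j_t}$ is revealed.

A random variable $\omega$, independent of the mechanism's coins, contains the private information and the coins of all experts, together with success probabilities $\pi^t_j\in[0,1]$. Given $\omega$, the qualities are independent and $q^t_j$ has mean $\pi^t_j$. The law of $\omega$ is arbitrary and unknown to the mechanism. We allow $\pi^t_j\in\{0,1\}$, so $\omega$ may determine all qualities. As in~\cite{ABLM}, the proposals do not depend on earlier decisions.

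The \emph{public history} consists of the mechanism's announcements, the implemented proposals and their qualities.

\begin{definition}[Sealed Ballots]\label{def:sealed}
A strategy profile specifies every ballot as a function of $\omega$ and the public history. An expert can deviate by replacing her ballots with new ones, computed from her own information, her prescribed ballots so far and the public history. The functions that specify the other ballots do not change.
\end{definition}

The experts may thus share information, correlate their actions and react to anything public. What they cannot do is check which ballot someone really cast while the game is running. This is an idealised form of receipt-free voting~\cite{BT}. The mechanism must keep its internal state secret too. We do not address how to implement this cryptographically.

Round $t$ has weight $\gamma_t$. In the \emph{finite game}, $\gamma_t=1$ for $t\le H$ and $\gamma_t=0$ afterwards. In the \emph{discounted game}, $\gamma_t=\gamma^{t-1}$ and $H=\lceil 1/(1-\gamma)\rceil$. In both cases $\gamma_t=\Pr[h\ge t]$ for a constant or geometric random variable $h$ with
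\begin{equation}\label{eq:horizon}
H-1\le \E[h]\le H,\qquad \E[h^3]\le 6H^3 .
\end{equation}
We assume $H\ge3$ and write $\Lambda=\ln(nH)$. The \emph{quality} of a profile is $Q=\E\sum_t\gamma_tq^t_{j_t}$.

Payments are nonnegative and total at most $B$ per round. The utility of expert $i$ is $P_i+\Gamma_i$. Here $P_i$ is her expected payment, weighted by the $\gamma_t$, and $\Gamma_i$ is the expectation of a nonnegative \emph{outside payoff}. The outside payoff may depend on the entire play in any way, so it includes bribes. In the model of~\cite{ABLM}, she collects $g^t_{ij}\in[0,G]$ if proposal $j$ of round $t$ is implemented and is good. We call this \emph{outside rewards of size $G$}; it implies $\Gamma_i\le GQ$. A strategy is a \emph{$\beta$-best response} if no deviation increases her utility by more than $\beta$.

We use two notions of expertise. The expert in question evaluates her strategies under the true law of $\omega$. The others may believe anything.

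\begin{definition}[Level]
An expert has \emph{level} $\mu$ if in every round $t$ she can name a proposal $y^t$, determined by $\omega$, such that
$\Pr[\,q^t_{y^t}=1\mid q^1_{y^1},\dots,q^{t-1}_{y^{t-1}}\,]\ge\mu$.
\end{definition}

If the rounds are independent and identically distributed, then every expert has a level equal to the success probability of her best guess, whatever the information structure within a round.

\begin{definition}[Correct Expert]
An expert is \emph{correct} if she knows $\pi^t$ in round $t$. We write $\opt=\E\sum_t\gamma_t\max_j\pi^t_j$.
\end{definition}

Our mechanisms know $n$, $k$, $H$ and $B$, but nothing about levels or outside payoffs. All constants hidden by $O(\cdot)$ are absolute.

\section{Chair Mechanisms}\label{sec:chair}

Fix $0<\eps\le1/10$ and let
\begin{equation}\label{eq:param}
\eta=\frac k\eps,\qquad \theta=\frac{\eps^2}{k\sqrt H}.
\end{equation}
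There is a finite set of \emph{accounts}, each owned by an expert and each casting one ballot per round. A chair mechanism is specified by three ingredients.
\begin{itemize}
\item Each ballot determines an \emph{advice} vector in a convex set $F\subseteq[0,1]^k$.
\item Each account $a$ has a weight $w^t_a>0$ in round $t$, determined by its own earlier ballots and the public history of the earlier rounds.
\item There is a finite set of \emph{actions}, each of which implements a proposal. Each $f\in F$ is assigned a distribution $x(f)$ over actions such that, for every action $u$,
\begin{equation}\label{eq:smooth}
|\ln x_u(f)-\ln x_u(f')|\le 2\eta\,\|f-f'\|_\infty .
\end{equation}
\end{itemize}

Let $W^t$ be the total weight of the accounts. We add a fictitious candidate, the \emph{crowd}. Its weight is $\theta W^t$ and its advice is the weighted average of the accounts' advice. Round $t$ proceeds as follows.
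\begin{enumerate}
\item Every candidate, whether an account or the crowd, gets a score: the logarithm of its weight plus fresh independent noise with density $\cos^2(\pi z/2)$ on $[-1,1]$. If an account chaired round $t-1$, it gets a bonus of $5$. The candidate with the highest score is announced as the \emph{chair}.
\item The ballots are cast. Let $f^t$ be the chair's advice. An action is drawn from $x(f^t)$ and announced, and its proposal is implemented.
\item If the chair is an account and the update is good, the account's owner is paid $B$.
\end{enumerate}

Since the noise is bounded, the following hold almost surely.
\begin{itemize}
\item[(C1)] A candidate that wins without the bonus has at least $e^{-2}$ times the weight of every candidate.
\item[(C2)] The chair always has at least $e^{-7}$ times the weight of every candidate.
\item[(C3)] An account keeps the chair if every rival has less than $e^3$ times its weight.
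\end{itemize}

The crowd and the chair play different roles. While an account is light, it acts only through the crowd, and its ballots are almost invisible. Once it is heavy, the crowd cannot win, so its ballots matter only for deciding when it takes the chair. In both cases the others learn almost nothing until that moment. The crowd also stops an attacker from sending its identities to the chair one after another, because only an account with a sizeable share of the weight can be appointed.

For a fixed number of rounds $h$, let $Q_h$ be the expected number of good updates in rounds $1,\dots,h$, and let $P_h$ be the expected payment to expert $i$ in those rounds. Suppose that she changes the ballots of one of her accounts, $a$. We mark quantities in the new profile with a tilde. Both $w^t_a$ and $\tilde w^t_a$ are functions of $\omega$ and the public history, so they can be compared along any history.

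\begin{lemma}[Takeover]\label{lem:takeover}
Suppose that, in the new profile, the following both hold with probability at least $1-\rho$:
\begin{itemize}
\item[(a)] $\tilde w^t_a\ge(1-\theta)w^t_a$ in every round $t\le h$ such that $a$ has not chaired an earlier round;
\item[(b)] if $a$ takes the chair by round $h$, then it keeps the chair through round $h$.
\end{itemize}
Then
\[
\tilde P_h-P_h\ \ge\ B\left(\tilde Q_h-Q_h-\rho h-O\big(\eps h\sqrt{h/H}\big)\right).
\]
\end{lemma}

\begin{proof}
We use the squared Hellinger distance $\hel(\nu,\nu')=1-\int\sqrt{d\nu\,d\nu'}$. It does not increase when a map is applied to both distributions, and total variation distance is at most $\sqrt{2\hel}$. If two experiments proceed in steps, and the laws of step $s$ given any common past are within $d_s$, then the whole experiments are within $\sum_sd_s$. We need two estimates. First, shifting one score by $s$ changes its law by at most $\frac{s^2}{2}\int_{-1}^1\big(\frac{d}{dz}\cos\frac{\pi z}2\big)^2dz\le2s^2$. Second, two distributions whose log-ratio is bounded by $s$ are within $s^2/8$, because $\sqrt{yy'}=\frac{y+y'}2/\cosh(\frac12\ln\frac y{y'})$.

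\emph{Two stopped runs.} Fix $\omega$ and run each profile for at most $h$ rounds. Stop either run at the start of a round in which $\tilde w_a<(1-\theta)w_a$. In addition, stop the new run as soon as $a$ wins the chair. Stop the old run as soon as $a$ wins a \emph{modified contest}, in which its own score is computed from $\max\{w_a,\tilde w_a\}$, with the same noise and with all other scores unchanged. If the old run does not stop, the winner of the modified contest is the real chair, and it is not $a$. The \emph{transcript} of a run is the public history of its completed rounds.

\emph{One round.} Take a common history at which $\tilde w_a\ge(1-\theta)w_a$. All other accounts have the same weights, bonuses and ballot functions in the two runs. Let $V$ be their total weight, so that $W=V+w_a$ and $\tilde W=V+\tilde w_a\ge(1-\theta)W$. The score of $a$ in the modified contest is shifted by at most $-\ln(1-\theta)\le2\theta$ from its score in the new run. Note that $\theta\le1/100$. There are two cases.
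\begin{itemize}
\item \textbf{Case 1:} $\tilde w_a\ge e^3\theta\tilde W$. Then $\tilde w_a$ exceeds both $e^2\theta\tilde W$ and $e^2\theta W$, so the crowd wins neither contest. The contests therefore differ only in the score of $a$. If another account wins, the rest of the round has the same law in both runs. The distance is $O(\theta^2)$.

\item \textbf{Case 2:} $\tilde w_a<e^3\theta\tilde W$. Then $V>0$, and both $w_a$ and $\tilde w_a$ are at most $26\theta V$. The crowd's score is thus shifted by at most $26\theta$. In each run, the crowd's advice is within $26\theta$ of the weighted average advice of the accounts other than $a$, in every coordinate. If the crowd wins, then by~\eqref{eq:smooth} the two action distributions have log-ratio at most $104\eta\theta$. If another account wins, they are equal. Given the action, the quality has the same law in both runs. The distance is $O(\eta^2\theta^2)$.
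\end{itemize}
Since $\eta\theta=\eps/\sqrt H$, the two transcripts are within total variation distance $O(\eps\sqrt{h/H})$, for every $\omega$.

\emph{Payments.} Let $X\in[0,h]$ be the number of good updates in the transcript for which $i$ is not paid. In the old profile, $Q_h-P_h/B\ge\E[X]$. In the new profile, if (a) and (b) hold, then the run can only stop early when $a$ takes the chair, and $i$ is paid for every good update from then on. Hence $\tilde Q_h-\tilde P_h/B\le\tilde\E[X]+\rho h$. Subtracting, and using $|\tilde\E[X]-\E[X]|=O(\eps h\sqrt{h/H})$, proves the lemma.
\end{proof}

It is therefore enough to find one deviation that is safe in the sense of (a) and (b) and that forces the system to perform well.

\begin{corollary}\label{cor:reduce}
Let $b_1,b_2,\dots$ be numbers with $0\le b_h\le h$. Suppose that a single deviation of expert $i$ satisfies the hypothesis of Lemma~\ref{lem:takeover} for every $h$, with failure probability $\rho_h$, and that
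\begin{equation}\label{eq:goal}
b_h-\tilde Q_h+\rho_hh\le O\big(\eps H(1+h/H)^3\big).
\end{equation}
If $i$ plays a $\beta$-best response, then $Q\ge\E[b_h]-(\Gamma_i+\beta)/B-O(\eps H)$, where $h$ is as in~\eqref{eq:horizon}.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:takeover} with~\eqref{eq:goal} and average over $h$. By~\eqref{eq:horizon}, this gives $\tilde P_i-P_i\ge B(\E[b_h]-Q-O(\eps H))$. Outside payoffs are nonnegative, so $\tilde P_i\le P_i+\Gamma_i+\beta$.
\end{proof}

\section{The Repeated Game}\label{sec:repeated}

We now give two chair mechanisms. Both theorems hold for the finite game and for the discounted game. They are trivial if $\eps>1/10$, so we assume $\eps\le1/10$ in the constructions.

\subsection{Experts with a Steady Success Rate}

The mechanism $\Ml$ uses
\[
\eps=(k\Lambda)^{1/3}H^{-1/12},\qquad L=\lfloor1/\eps\rfloor,\qquad A=10\Lambda\eta/\eps,\qquad K=e^8nH^2 .
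\]
Each expert has one account of each \emph{rank} $\ell\in\{1,\dots,L\}$. An account of rank $\ell$ stands for a promise to succeed at rate $\ell\eps$. Its ballot $r^t_a$ is a single proposal, and its advice is the corresponding unit vector. The set $F$ is the probability simplex.

There are two actions for each proposal $j$: a \emph{test}, with probability $\eps/k$, and a \emph{regular} action, with probability $(1-2\eps)f_j+\eps/k$. This satisfies~\eqref{eq:smooth}. Let $\hat q^t_j=\eta q^t_j$ if round $t$ is a test of $j$, and $\hat q^t_j=0$ otherwise. An account $a$ of rank $\ell$ is permanently \emph{struck out} as soon as some interval $I$ of completed rounds has
\[
\sum_{t\in I}\big(\ell\eps-\hat q^t_{r^t_a}\big)>A .
\]
Until then it is \emph{live} and has weight $K^\ell$. Afterwards it has weight $1$.

\begin{theorem}\label{thm:level}
Consider any strategy profile of $\Ml$ with sealed ballots. If expert $i$ has level $\mu$ and plays a $\beta$-best response, then
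\[
Q\ \ge\ \mu H-\frac{\Gamma_i+\beta}{B}-O\big((k\Lambda)^{1/3}H^{11/12}\big).
\]
\end{theorem}

\begin{proof}
We may assume $\mu\ge3\eps$. Let $a$ be her account of rank $\ell^\star=\lfloor\mu/\eps\rfloor-2$, so that $\mu-3\eps\le\ell^\star\eps\le\mu-2\eps$. Her deviation is to cast $y^t$ from $a$ in every round. We verify~\eqref{eq:goal} with $b_h=\mu h$. Everything below refers to the new profile.

\emph{Concentration.} Condition on $\omega$ and all qualities, and fix an account $c$. The variables $Y_t=\hat q^t_{r^t_c}-q^t_{r^t_c}$ are martingale differences with $|Y_t|\le\eta$ and conditional variance at most $\eta$. For $s=\eps/\eta$, the conditional expectation of $e^{\pm sY_t}$ is therefore at most $e^{s^2\eta}=e^{s\eps}$. For each interval $I$, it follows that
\begin{equation}\label{eq:conc1}
\Big|\sum_{t\in I}\big(\hat q^t_{r^t_c}-q^t_{r^t_c}\big)\Big|\le\eps|I|+A/2
\end{equation}
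fails with probability at most $2e^{-sA/2}=2(nH)^{-5}$. Now drop the conditioning. By the definition of level and Hoeffding's lemma, $e^{s(\mu-q^t_{y^t})}$ has expectation at most $e^{s^2/8}\le e^{s\eps}$ given the qualities of her earlier choices. So
\begin{equation}\label{eq:conc2}
\sum_{t\in I}\big(\mu-q^t_{y^t}\big)\le\eps|I|+A/2
\end{equation}
fails with probability at most $(nH)^{-5}$. There are at most $nH$ accounts. Hence, except with probability $\rho_h=3h^2/H^4$, both inequalities hold for all accounts and all intervals in $[1,h]$. We work on this event.

\emph{The deviation is safe.} By~\eqref{eq:conc1}, \eqref{eq:conc2} and $\ell^\star\eps\le\mu-2\eps$, account $a$ stays live. It thus has the largest weight it can have, which gives (a). No weight ever increases. By (C1) and (C3), any account that takes the chair while live keeps it until it is struck out. This gives (b).

\emph{Live accounts perform well.} Let $\nu=\mu-4\eps$. Suppose that $c$ has rank $\ell\ge\ell^\star$ and is live at the start of the last round of $I$. Then $\sum_{t\in I}(\ell\eps-\hat q^t_{r^t_c})\le A+1$, and~\eqref{eq:conc1} gives
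\begin{equation}\label{eq:live}
\sum_{t\in I}\big(\nu-q^t_{r^t_c}\big)\le2A .
\end{equation}

\emph{There are few changes of chair.} Let the \emph{top rank} in round $t$ be the highest rank of a live account. It never increases and is at least $\ell^\star$. Let $S_t$ be the set of live accounts of top rank. Since $K>e^7$, (C2) shows that the chair is the crowd or a member of $S_t$. When an account is first appointed, comparing it with the crowd in (C1) gives $|S_t|\le e^2/\theta$. So at most $e^2/\theta$ accounts of each rank ever chair, each for a single interval. The rounds $1,\dots,h$ therefore split into $O(L/\theta)$ intervals on which the top rank and the chair are constant.

Let $J$ be such an interval. If its chair is an account, then~\eqref{eq:live} gives $\sum_{t\in J}(\nu-\langle f^t,q^t\rangle)\le2A$. Suppose that its chair is the crowd. Accounts outside $S_t$ hold at most a fraction $nH/K\le1/H$ of the weight, so
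\[
\sum_{t\in J}\big(\nu-\langle f^t,q^t\rangle\big)\le\frac{|J|}H+\sum_c\ \sum_{t\in J:\,c\in S_t}\frac{\nu-q^t_{r^t_c}}{|S_t|}.
\]
For a fixed $c$, the inner sum is over an interval. Let $N_c$ be the value of $|S_t|$ in its last round. On this interval $1/|S_t|$ is nondecreasing. It is thus a nonnegative combination of indicators of final subintervals, with coefficients summing to $1/N_c$. By~\eqref{eq:live}, the inner sum is at most $2A/N_c$. If we list the accounts in decreasing order of their last round, the $m$-th has $N_c\ge m$. The double sum is therefore at most $2A(1+\ln n)$.

Adding over all intervals,
\[
\sum_{t\le h}\big(\nu-\langle f^t,q^t\rangle\big)\le\frac hH+O\Big(\frac{LA\Lambda}\theta\Big)=\frac hH+O\Big(\frac{k^2\Lambda^2\sqrt H}{\eps^5}\Big)=\frac hH+O(\eps H).
\]
Given $f^t$ and $q^t$, round $t$ succeeds with probability at least $\langle f^t,q^t\rangle-2\eps$. Taking expectations, and allowing for the exceptional event, we get $\tilde Q_h\ge(\mu-6\eps)h-h/H-O(\eps H)-\rho_hh$. This implies~\eqref{eq:goal}, and Corollary~\ref{cor:reduce} completes the proof.
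\end{proof}

\subsection{Experts with Correct Beliefs}

If the quality of the proposals changes over time, no fixed promise captures what an expert can do. We then compare the experts with each other. The mechanism $\Mf$ uses
\[
\eps=(k\Lambda)^{1/2}H^{-1/8},\qquad\text{so that}\quad\theta=\Lambda H^{-3/4}\ge1/H .
\]
Each expert has one account, with initial weight $1$. A ballot is a probability distribution $\kappa^t_a$ over forecasts $r\in[0,1]^k$; it lets an expert divide her weight among several forecasts. Its advice is its mean, $F=[0,1]^k$, and
\[
w^{t+1}_a=w^t_a\int\exp\Big(-\frac{(r_{j_t}-q^t_{j_t})^2}{\Lambda}\Big)\,d\kappa^t_a(r).
\]
The actions are the proposals, and $x_j(f)=1/(\zeta-\eta f_j)$, where $\zeta\ge1+\eta\max_jf_j$ is the unique number for which these sum to $1$. By monotonicity, replacing $f$ with $f'$ changes $\zeta$ by at most $\eta\|f-f'\|_\infty$. Since $1/x_j\ge1$, condition~\eqref{eq:smooth} follows.

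We recall two standard estimates. The first is the inverse gap weighting inequality~\cite{AL,FR}: for $x=x(f)$ and all $p\in[0,1]^k$,
\begin{equation}\label{eq:igw}
\max_jp_j-\langle x,p\rangle\le\frac k\eta+\frac\eta4D,\qquad\text{where } D=\sum_jx_j(f_j-p_j)^2 .
\end{equation}
Indeed, for every $j$ we have $f_j-\langle x,f\rangle=(k-1/x_j)/\eta$. By Cauchy--Schwarz, $(p-f)_j-\langle x,p-f\rangle\le\sqrt{D/x_j}\le1/(\eta x_j)+\eta D/4$. Adding the two gives~\eqref{eq:igw}.

For the second, let $q$ be a Bernoulli variable with mean $p$. We have $(r-q)^2-(p-q)^2=(r-p)^2+2(r-p)(p-q)$, so Hoeffding's lemma gives
\begin{equation}\label{eq:brier}
\E\exp\big(-s[(r-q)^2-(p-q)^2]\big)\le\exp\big(-s(1-s/2)(r-p)^2\big).
\end{equation}
The right-hand side equals $1$ for $s=2$. It is at most $1-s(r-p)^2/3$ for $0\le s\le1$.

\begin{theorem}\label{thm:forecast}
Consider any strategy profile of $\Mf$ with sealed ballots. If expert $i$ is correct and plays a $\beta$-best response, then
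\[
Q\ \ge\ \opt-\frac{\Gamma_i+\beta}{B}-O\big((k\Lambda)^{1/2}H^{7/8}\big).
\]
\end{theorem}

\begin{proof}
Let $a$ be her account. Let $v^t$ be the weight it would have, along the current public history, if it had always reported the point mass $\delta_{\pi^t}$. Her deviation sets aside a fraction $\theta$ of her initial weight for honest forecasts. Until $a$ takes the chair, she casts
\[
\tilde\kappa^t_a=\frac{(1-\theta)w^t_a\,\kappa^t_a+\theta v^t\,\delta_{\pi^t}}{(1-\theta)w^t_a+\theta v^t}.
\]
From the first round $\tau$ that $a$ chairs, she always casts $\delta_{\pi^t}$. By induction, $\tilde w^t_a=(1-\theta)w^t_a+\theta v^t$ for $t\le\tau$, which gives (a). It also follows that $\tilde w^t_a\ge\theta v^t$ for all $t$. From now on we fix $\omega$, work in the new profile, and drop the tildes on weights and ballots.

\emph{She keeps the chair.} For each of the $n$ rivals of $a$, including the crowd, let $R_t$ be its weight divided by $w^t_a$. The crowd's weight evolves like that of an account casting the weighted average of all ballots. By Jensen's inequality and~\eqref{eq:brier} with $s=2$, the process $(R_t^{2\Lambda})_{t\ge\tau}$ is a nonnegative supermartingale. By (C1), $R_\tau\le e^2$. Ville's maximal inequality then shows that $R_t$ ever reaches $e^3$ with probability at most $e^{-2\Lambda}$. By (C3), condition (b) holds with $\rho_h=ne^{-2\Lambda}\le1/H$.

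\emph{The system performs well.} Write $x^t=x(f^t)$ and
\[
\bar D_t=\sum_c\frac{w^t_c}{W^t}\int\sum_jx^t_j(r_j-\pi^t_j)^2\,d\kappa^t_c(r),\qquad Z_t=\frac{W^t}{\theta v^t}\ge1 .
\]
Condition on the past and on the chair and ballots of round $t$. By~\eqref{eq:brier} with $s=1/\Lambda$, the expectation of $Z_{t+1}/Z_t$ is at most $1-\bar D_t/(3\Lambda)$. Hence $\ln Z_t$ decreases by at least $\bar D_t/(3\Lambda)$ in expectation. Since $\ln Z_1=\ln(n/\theta)\le\Lambda$, we obtain $\E\sum_t\bar D_t\le3\Lambda^2$.

By (C2), an account in the chair holds at least a fraction $e^{-7}\theta$ of $W^t$. Whether the chair is an account or the crowd, convexity therefore gives $\sum_jx^t_j(f^t_j-\pi^t_j)^2\le e^7\bar D_t/\theta$. Let $b_h=\E\sum_{t\le h}\max_j\pi^t_j$. Summing~\eqref{eq:igw} over the rounds and averaging over $\omega$,
\[
b_h-\tilde Q_h\le\eps h+O\Big(\frac{\eta\Lambda^2}\theta\Big)=\eps h+O\Big(\frac{k\Lambda H^{3/4}}\eps\Big)=\eps h+O(\eps H).
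\]
This implies~\eqref{eq:goal}, and Corollary~\ref{cor:reduce} applies.
\end{proof}

\subsection{Price of Anarchy and the Cost of Bribery}\label{sec:poa}

To treat both mechanisms together, call an expert \emph{competent} if she has level $\mu$ (for $\Ml$) or is correct (for $\Mf$). Let $Q^\star$ be $\mu H$ or $\opt$ respectively, and let $\eps$ be the parameter of the mechanism. As in~\cite{ABLM}, a profile is a $(1+\alpha)$-approximate equilibrium if no deviation multiplies an expert's utility by more than $1+\alpha$.

\begin{corollary}\label{cor:poa}
Suppose that ballots are sealed and some competent expert has outside rewards of size $\delta B$. Then every pure or mixed $(1+\alpha)$-approximate Nash equilibrium satisfies
\[
Q^\star\le(1+\alpha)(1+\delta)\,Q+O(\eps H).
\]
\end{corollary}

\begin{proof}
For this expert, $\Gamma_i\le\delta BQ$ and $P_i\le BQ$. So she plays a $\beta$-best response with $\beta=\alpha(1+\delta)BQ$. Substitute into Theorem~\ref{thm:level} or~\ref{thm:forecast}.
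\end{proof}

For fixed $n$ and $k$, the parameter $\eps$ tends to $0$ as $\gamma\to1$. If $Q^\star=\Omega(H)$, the Price of Anarchy over exact equilibria is thus at most $1+\delta+o(1)$. No expert has to be semi-strategic, and the outside interests of the other experts may be unbounded. With finitely many rounds and finitely many types, $\Ml$ induces a finite game, so mixed equilibria exist.

The theorems apply to every competent expert at once. Adding the resulting inequalities gives the following.

\begin{corollary}\label{cor:bribe}
Suppose that ballots are sealed and $m$ competent experts play best responses. Then their expected outside payoffs sum to at least $mB\,(Q^\star-Q-O(\eps H))$.
\end{corollary}

\begin{remark}
The factor $mB$ is optimal up to $k/(k-1)$. Take any finite mechanism that pays at most $BH$ over $H$ rounds. In each round, let exactly one proposal, chosen uniformly, be good. Let $m$ experts know which one, and let the others cast fixed ballots. With probability $p$, an attacker offers each informed expert $BH$ for casting a prescribed sequence of ballots, checked after the last round. Our theorems allow such bribes. Accepting is a best response; if no offer is made, the informed experts play any equilibrium among themselves. The attacker spends $pmBH$ in expectation and prevents at least $p(1-1/k)H$ good updates.
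\end{remark}

\section{Lower Bounds}\label{sec:lower}

In this section we consider the finite game, and we only require that payments are nonnegative and total at most $BH$. In our instances the relevant expert is correct and also has level $\opt/H$, so the bounds apply to the settings of both theorems.

First, the term $\Gamma_i/B$ is needed even for the outside rewards of~\cite{ABLM}, and even if the mechanism knows who the competent expert is.

\begin{theorem}\label{thm:lb1}
Let $k\ge3$ and $G>0$. Take any mechanism, and let all experts except expert $1$ cast fixed ballots. There is an instance in which expert $1$ is correct and has outside rewards of size $G$, and in which each of her $(GH/100)$-best responses gives
\[
Q\le\opt-\frac H{200}\min\Big\{1,\frac GB\Big\}.
\]
\end{theorem}

\begin{proof}
Let $M=\lceil3B/G\rceil+1$ and $\Delta=1/(4M)$. In instance $d\in\{1,\dots,M\}$, the first three proposals of each round have success probabilities
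\[
\tfrac12+d\Delta\ \ (\text{top}),\qquad\tfrac12+(d-1)\Delta\ \ (\text{middle}),\qquad\tfrac12-(2d-1)\Delta\ \ (\text{bottom}),
\]
in an independent uniformly random order. Any further proposals are bad. The expert learns the order at the start of the round. Her outside reward is $G$ for the middle proposal and $0$ for the others.

Suppose that every instance $d$ has a $(GH/100)$-best response with $\opt-Q\le\Delta H/10$, and let $\Pi_d$ be its expected payment. Under this strategy the top proposal is chosen in at least $9H/10$ rounds in expectation. So her expected outside payoff is at most $GH/10$.

For $d\ge2$, she can simulate instance $d-1$ in instance $d$. She labels the true middle proposal `top'. She labels the true top and bottom proposals `middle' and `bottom', but swaps these two labels with probability $\varphi=2/(3d-1)$. The labelling is uniform and independent of the swap. Given the labelling, the three success probabilities are $\frac12+(d-1)\Delta$, $\frac12+(d-2)\Delta$ and $\frac12-(2d-3)\Delta$, exactly as in instance $d-1$.

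If she applies her strategy for instance $d-1$ to the labels, the mechanism sees the same process as in that instance. She is paid $\Pi_{d-1}$ in expectation. The true middle proposal is chosen in at least $9H/10$ rounds in expectation, so her expected outside payoff is at least $0.45\,GH$. Hence
\[
\Pi_d+0.1\,GH+0.01\,GH\ge\Pi_{d-1}+0.45\,GH .
\]
This gives $\Pi_M\ge0.34(M-1)GH>BH$, a contradiction. Finally, $\Delta/10=1/(40M)\ge\min\{1,G/B\}/200$.
\end{proof}

The proof only uses the cap on her own payment. A mechanism that limits every expert to a $1/n$ share of the budget therefore loses $\Omega(H\min\{1,nG/B\})$. The ability to concentrate the reward is essential.

Next we show that secrecy is essential too. In a mechanism with \emph{public ballots}, each round may begin with a public announcement. The experts then cast ballots simultaneously, and these are published at the end of the round. Announcements and ballots come from finite sets, and there are no private messages to or from the mechanism. The mechanism is otherwise arbitrary and may keep its coins secret.

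\begin{theorem}\label{thm:lb2}
Let $k=2$, $G>0$ and $n\ge4HB/G$. For every mechanism with public ballots, there are an instance, a correct expert $i$ whose outside payoff is at most $GH$, and strategies for the other experts, such that every best response of $i$ gives $Q\le\opt-H/12$.
\end{theorem}

\begin{proof}
In each round an independent uniform proposal $y_t\in\{1,2\}$ has success probability $2/3$, and the other has $1/3$. All experts learn $y_t$ in round $t$.

\emph{An auxiliary game.} All inputs of the mechanism are public. Hence the law of its next move given the public history does not depend on the experts' strategies, and neither do the expected payments given a final history. Suppose that all experts maximise their payments. Backward induction gives a mixed equilibrium $\sigma(z,y)$ of the current round for every public history $z$ and every current value $y$. Let $V_l(z,y)$ be the resulting expected total payment of expert $l$. Then $V_l\ge0$ and $\sum_lV_l\le BH$.

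\emph{The attack.} In round $t$, an attacker draws a uniform $y'_t$ independently of everything else. It then draws a \emph{scripted} ballot from $\sigma_l(z,y'_t)$ for each expert $l$, independently. The target $i$ is told $y'_t$ and her own scripted ballot. Her outside payoff is $GH$ if she follows the script in all rounds, and $0$ otherwise. The other experts follow the script until she departs from it. In all later rounds they play $\sigma(z,y_t)$.

Suppose that she first departs in round $t$, at history $z$. After this round she faces the equilibrium of the auxiliary game, so she can obtain at most her continuation value in it, which is nonnegative. Each value of the observed quality is at most twice as likely under $y_t$ as under $y'_t$. Her expected payment is therefore at most twice what the same ballot would earn in the auxiliary game at $(z,y'_t)$. This is at most $2V_i(z,y'_t)$. Following the script to the end earns at least $GH$.

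Call expert $l$ \emph{tempted} in round $t$ if $2V_l(z,y'_t)\ge GH$. We have shown that every best response follows the script, almost surely, until the target is first tempted.

\emph{Choosing the target.} Consider the run in which everyone follows the script. Its law does not depend on the target. At most $2B/G$ experts are tempted in each round, so some expert is ever tempted with probability at most $2HB/(nG)\le1/2$. Let $i$ be this expert. Under any best response, the event that she is not tempted in rounds $1,\dots,t$ has probability at least $1/2$ and is independent of $y_t$. On this event $j_t$ is independent of $y_t$, so it succeeds with probability $1/2$ rather than $2/3$. Each round thus loses at least $1/12$.
\end{proof}

For example, let $n=H^2$ and let $B/G$ be a large constant. As $H$ grows, sealed ballots limit the loss per round to $G/B+o(1)$, whereas public ballots allow a loss of $1/12$.

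\section{Conclusions and Open Problems}

With sealed ballots and secret weights, one competent expert acting in her own interest protects repeated update selection against everyone else. The budget only needs to be large relative to her outside payoff, and the horizon only needs to be polylogarithmic in the number of identities. Our results leave several questions open.
\begin{itemize}
\item We need the expert either to have a steady success rate or to be correct. Does a budget independent of $n$ and $H$ suffice when her success rate varies arbitrarily and others know more than she does?
\item The error terms $H^{11/12}$ and $H^{7/8}$ are too large for short horizons. Can they be reduced to order $\sqrt H$?
\item We compete with a single expert. What can be guaranteed in every equilibrium when a good decision requires the information of several?
\end{itemize}

\end{document}
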